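# Exact input-constrained robust receding horizon control in polynomial time for a fixed plant and concavity margin

Claude

*Autonomous unpublished manuscript*

***Abstract*— A deterministic solver is given for the closed loop min-max problem of robust receding horizon control with polytopic input and disturbance sets. The data are rational, the state matrix $A$ is nonsingular and the cost weights are positive definite. A concavity condition is imposed only on those active sets that the optimality conditions attain for some initial state, so the open loop game need not be convex-concave. For fixed state dimension, the exact solution is found in time polynomial in the horizon, the input length, a norm bound on the data, and the reciprocal of the margin by which the condition holds. If the state weight $Q$ satisfies $A^TQA\succeq Q$, the margin drops out and the time is also polynomial in the state dimension. Both are worst-case bounds and allow degeneracy.**

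Keywords: **Dynamic programming, robust control, constrained model predictive control, min-max optimization, computational complexity.**

## I. INTRODUCTION

A robust predictive controller has to solve its optimization problem within one sampling interval, whatever the measured state. Worst-case complexity is therefore part of the guarantee it offers.

Min-max formulations go back to Witsenhausen [4]. Optimizing over feedback laws by enumerating scenarios [5], or by computing the explicit solution [6], can take time exponential in the horizon $N$. Affine policies [7] avoid this growth but give up optimality. Buerger, Cannon and Kouvaritakis [1] solve the feedback problem with an $\mathcal H_\infty$ cost by an active set method that costs $O(N)$ per iteration (see also [2], and [3] for state constraints). They require each active set encountered to satisfy a concavity condition. Their Theorem 5 proves finite termination by counting active sets, which gives an exponential bound. Parametric paths of this kind can be exponentially long even for convex quadratic programs [8].

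If the concavity condition is imposed on every conceivable active set, it covers the one with all inputs saturated and all disturbances free. The open loop game is then convex-concave, and interior point methods for monotone complementarity problems apply [9]. The working hypothesis of [1, Remark 3] is weaker, and monotonicity can fail under it. The interior point bounds in [10], [11] for nonmonotone problems depend on a handicap that may be exponentially large. Execution time certificates such as [12] concern convex nominal problems, and the bounds for dual dynamic programming in [13] are polynomial in the reciprocal of the accuracy rather than in its logarithm.

This paper replaces finite termination by two worst-case bounds for the exact solution, assuming concavity only on attained active sets. We require rational data, nonsingular $A$ and positive definite weights. The first bound is polynomial for fixed state dimension, and depends polynomially on a norm bound $\kappa$ and on the reciprocal of the concavity margin. The second is polynomial in $\kappa$, $N$ and all dimensions when $A^TQA\succeq Q$, and needs no margin. To our knowledge, no worst-case polynomial bound was previously available under this hypothesis.

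The game is first converted into a nonconvex minimization over costates whose cost-to-go functions are convex. The margin is then shown to force quadratic growth around the minimizer. Several tools are borrowed:

- conjugate dynamic programming [14];
- dynamic programming on shrinking grids [15], with a proximity argument in the spirit of [16];
- gradient dominance [17], which was derived from the structure of cost-to-go functions in other settings in [18].

## II. PROBLEM STATEMENT

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\mathbb R^n, \tag{1}$$
where $u_k$ and $w_k$ lie in the bounded sets $\mathcal U=\{u:Fu\le\mathbf 1\}$ and $\mathcal W=\{w:Gw\le \mathbf 1\}$. The closed loop problem of [1] is defined by $V_N(x)=\frac12\|x\|_P^2$ and
$$V_k(x)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}\Big\{\tfrac12\big(\|x\|_Q^2+\|u\|_R^2-\gamma^2|w|^2\big)+V_{k+1}(Ax+Bu+Dw)\Big\}. \tag{2}$$
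Here $\|x\|_Q^2=x^TQx$, $|\cdot|$ is the Euclidean norm and $\gamma>0$. Given the plant state $x^p$, we seek the optimal state, input and disturbance sequences from $x_0=x^p$.

Throughout, $A$ is nonsingular and $Q,R,P\succ0$. This is narrower than [1], where $A$ may be singular and $Q$ semidefinite. On the other hand, $P$ need not solve a Riccati equation. The matrices, $\gamma^2$ and $x^p$ are rational with total binary length $L$, and time means bit complexity.

Let $\kappa\ge2$ be an integer bound on the spectral norms of
$$A,\quad A^{-1},\quad Q,\quad Q^{-1},\quad P,\quad P^{-1},\quad BR^{-1}B^T .$$
We take $\kappa$ within a constant factor of the least such bound. It does not involve $D,F,G,\gamma$ or $x^p$. Also define
$$\alpha=\|Q^{1/2}A^{-1}Q^{-1/2}\|\le\kappa^2,\qquad \Lambda=\max\{1,\alpha\}^N .$$
Thus $\Lambda=1$ if and only if $A^TQA\succeq Q$.

## III. EXACT SOLUTION VIA COSTATE RECURSION

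This section first turns (2) into a minimization over costate sequences. It then bounds the sensitivity of the minimizer and uses these bounds to construct the solver.

### A. KKT conditions and Riccati recursion

For $p\in\mathbb R^n$ let
$$a(p)=\max_{u\in\mathcal U}\big\{-p^TBu-\tfrac12\|u\|_R^2\big\},\qquad h(p)=\max_{w\in\mathcal W}\big\{p^TDw-\tfrac12\gamma^2|w|^2\big\},$$
and put $g=a-h$. The unique maximizers $u(p)$ and $w(p)$ are continuous and piecewise affine. Both $a$ and $h$ are convex, with $\nabla a=-Bu(p)$ and $\nabla h=Dw(p)$.

Writing $p_k$ for the costate $\lambda_{k-1}$ of [1], the KKT conditions are (1) together with
$$u_k=u(p_{k+1}),\quad w_k=w(p_{k+1}),\quad p_k=Qx_k+A^Tp_{k+1},\quad p_N=Px_N. \tag{3}$$
We call a solution of (1), (3) an *extremal*. Since $A$ is nonsingular, each $x_N$ determines exactly one extremal by backward recursion, and this extremal is continuous and piecewise affine in $x_N$.

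The *active set* of an extremal lists the constraints that hold with equality at each stage. It is locally constant on an open dense set of points $x_N$. We call these points, and their extremals, *regular*. Near a regular point the extremal is affine in $x_N$. An active set is *attained* if it belongs to a regular extremal.

Given an active set, let the columns of $F_{k,\perp}$ and $G_{k,\perp}$ be bases for the kernels of the active rows of $F$ and $G$ at stage $k$. Define
$$S_k^u=F_{k,\perp}(F_{k,\perp}^TRF_{k,\perp})^{-1}F_{k,\perp}^T,\qquad S_k^w=G_{k,\perp}(\gamma^2G_{k,\perp}^TG_{k,\perp})^{-1}G_{k,\perp}^T,$$
with value zero when the kernel is trivial. The Riccati recursion is
$$\Pi_N=P,\qquad \Pi_k=Q+A^T\big(\Pi_{k+1}^{-1}-DS_k^wD^T+BS_k^uB^T\big)^{-1}A, \tag{4}$$
and the concavity condition [1, (23a)] is
$$G_{k,\perp}^T(\gamma^2I-D^T\Pi_{k+1}D)G_{k,\perp}\succ0,\qquad k=N-1,\dots,0. \tag{5}$$

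By Schur complements, (5) at stage $k$ is equivalent to $\Pi_{k+1}^{-1}-DS_k^wD^T\succ0$. The recursion then continues, with $\Pi_k\succeq Q$. Completing squares shows that $\frac12\|x\|_{\Pi_k}^2$ is the value of (2) when $\mathcal U$ and $\mathcal W$ are replaced at each stage by the two kernels.

*Assumption 1:* Every attained active set satisfies (5).

A *margin* is a number $\delta\in(0,1)$ such that these same active sets still satisfy (5) when $\gamma^2$ is replaced by $(1-\delta)\gamma^2$ in $S_k^w$, (4) and (5). There are finitely many active sets and (5) is strict, so a margin always exists under Assumption 1. The assumption is in force for the rest of this section.

Let $f_k(p)=\max_x\{p^Tx-V_k(x)\}$ be the convex conjugate of $V_k$.

*Lemma 1:* For each $k$, the following hold.

(i) $V_k$ is strongly convex and has a continuous piecewise affine gradient.

(ii) The maps $x_N\mapsto x_k$ and $x_N\mapsto p_k$ are bijections, and $p_k=\nabla V_k(x_k)$. On regular extremals, $\nabla^2V_k(x_k)=\Pi_k$.

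(iii) From stage $k$ onward, an extremal is the unique optimal trajectory of (2) from $x_k$.

(iv) If $k<N$, then $f_{k+1}+g$ is convex and
$$f_k(p)=\min_{p'}\Big\{\tfrac12\|p-A^Tp'\|_{Q^{-1}}^2+g(p')+f_{k+1}(p')\Big\}. \tag{6}$$
The unique minimizer is the next costate on the extremal with $p_k=p$.

*Proof:* The claims are clear for $k=N$. Assume them at stage $k+1$, and put $\psi=f_{k+1}-h$.

By (ii), the costates $p_{k+1}$ of regular extremals form an open dense set. On this set
$$\nabla^2\psi=\Pi_{k+1}^{-1}-DS_k^wD^T\succ0 .$$
The gradient of $\psi$ is continuous and has finitely many affine pieces, so $\psi$ is strongly convex. Hence $e=\psi+a=f_{k+1}+g$ is strongly convex too.

Substitute $V_{k+1}(y)=\max_{p'}\{p'^Ty-f_{k+1}(p')\}$ in (2) and maximize over $w$ first. This gives
$$V_k(x)=\tfrac12\|x\|_Q^2+\min_{u\in\mathcal U}\max_{p'}\Big\{\tfrac12\|u\|_R^2+p'^T(Ax+Bu)-\psi(p')\Big\}.$$
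The function in braces is strongly convex in $u$ and strongly concave in $p'$. Its unique saddle point is given by $\nabla e(p')=Ax$ and $u=u(p')$. The worst disturbance is therefore uniquely $w(p')$, and
$$Ax+Bu(p')+Dw(p')=\nabla f_{k+1}(p').$$
These are the extremal equations with $p'=p_{k+1}$, which proves (iii). They also show that $p_{k+1}\mapsto x_k=A^{-1}\nabla e(p_{k+1})$ is a bijection.

The saddle value gives $V_k(x)=\frac12\|x\|_Q^2+e^*(Ax)$, where $e^*$ is the conjugate of $e$. This proves (i). Differentiating gives $\nabla V_k(x_k)=Qx_k+A^Tp_{k+1}=p_k$ and, on regular extremals, the Hessian (4). This proves (ii).

Finally, (6) is the formula for the conjugate of a sum [19, Section 16]. Its stationarity condition reads $p-A^Tp'=Qx$ with $Ax=\nabla e(p')$, which identifies the minimizer. □

*Remark 2:* Lemma 1 gives global optimality without requiring the objective in (2) to be concave on all of $\mathcal W$. Strict concavity on $\mathcal W$, the standing hypothesis of [1, Section II], implies Assumption 1. Indeed, in the induction above $V_{k+1}$ has Hessian $\Pi_{k+1}$ near a regular $x_{k+1}$, and strict concavity along the face containing $w_k$ is exactly (5).

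### B. Sensitivity and growth

For $j\ge k$, let $T_{k,j}$ be the map $p_k\mapsto p_j$ along extremals. The next lemma is the only place where the margin is used.

*Lemma 3:* Every $T_{k,j}$ is Lipschitz with constant
$$\sigma=\min\big\{\kappa\Lambda,\ \kappa(3\kappa N)^n\delta^{-1/2}\big\}. \tag{7}$$

*Proof:* In the variable $y=A^Tp'$, the minimizer in (6) is the proximal point of $p$ for a convex function, in the norm $\|\cdot\|_{Q^{-1}}$. It is nonexpansive in that norm. Multiplication by $A^{-T}$ has norm $\alpha$, so $T_{k,j}$ has constant $\alpha^{j-k}$ in $\|\cdot\|_{Q^{-1}}$. This gives the first bound.

For the second, $T_{k,j}$ is continuous and piecewise affine, so it suffices to bound its derivative at regular extremals. Let $(\dot x,\dot u,\dot w,\dot p)$ be a directional derivative of such an extremal. Call a solution $(x',u',w')$ of (1) on stages $k,\dots,N$ *tangent* if $u_j'\in\operatorname{range}F_{j,\perp}$ and $w_j'\in\operatorname{range}G_{j,\perp}$ for all $j$. The derivative is itself tangent. For every tangent solution,
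$$u_j'^T(R\dot u_j+B^T\dot p_{j+1})=0,\qquad w_j'^T(\gamma^2\dot w_j-D^T\dot p_{j+1})=0 .$$
Summing $\dot p_j^Tx_j'-\dot p_{j+1}^Tx_{j+1}'$ over $j$ therefore gives
$$\dot p_k^Tx_k'=\big\langle(\dot x,\dot u),(x',u')\big\rangle-\gamma^2\sum_{j=k}^{N-1}\dot w_j^Tw_j', \tag{8}$$
where
$$\big\langle(\dot x,\dot u),(x',u')\big\rangle=\sum_{j=k}^{N-1}\big(\dot x_j^TQx_j'+\dot u_j^TRu_j'\big)+\dot x_N^TPx_N' .$$
Put $S=\langle(\dot x,\dot u),(\dot x,\dot u)\rangle$ and $E=\gamma^2\sum_j|\dot w_j|^2$. Applying (8) to the derivative itself gives $\dot p_k^T\dot x_k=S-E$.

Next take $x_k'=0$ and $w'=\dot w$, and generate $u'$ by the optimal feedback of the game on the kernels at level $(1-\delta)\gamma^2$. That game has value zero at the origin, so
$$\big\langle(x',u'),(x',u')\big\rangle\le(1-\delta)E .$$
By (8) and the Cauchy–Schwarz inequality, $E\le\sqrt{S(1-\delta)E}$. Hence $E\le(1-\delta)S$, and
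$$\delta S\le\dot p_k^T\dot x_k=\dot p_k^T\Pi_k^{-1}\dot p_k\le\kappa|\dot p_k|^2 .$$
It follows that $|\dot x_j|\le\kappa\delta^{-1/2}|\dot p_k|$ for $j\ge k$. With $\rho=\kappa^2\delta^{-1/2}|\dot p_k|$, (3) now gives
$$|\dot p_k|\le\rho,\qquad|\dot p_N|\le\rho,\qquad|\dot p_j-A^T\dot p_{j+1}|\le\rho\quad(k\le j<N).$$

Having a bound at both ends prevents exponential growth, whatever the spectrum of $A$. Choose unitary coordinates in which $A^T$ is upper triangular, with entries $t_{il}$ of modulus at most $\kappa$. Let $m_i$ be the largest modulus of component $i$ of $\dot p_j$ over $k\le j\le N$.

Component $i$ obeys a scalar recursion with forcing at most $\rho+\kappa\sum_{l>i}m_l$. Solve it backward from $N$ if $|t_{ii}|\le1$, and forward from $k$ otherwise. In both cases
$$m_i\le(N+1)\Big(\rho+\kappa\sum_{l>i}m_l\Big).$$
Induction on $i$ gives $\rho+\kappa\sum_im_i\le(1+\kappa(N+1))^n\rho$. Therefore $|\dot p_j|\le(3\kappa N)^n\rho/\kappa$, which is the second bound. □

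Fix $p_0=\nu$. For an arbitrary sequence $\mathbf p=(p_1,\dots,p_N)$, define
$$\Phi(\mathbf p)=\sum_{k=0}^{N-1}\Big(\tfrac12\|p_k-A^Tp_{k+1}\|_{Q^{-1}}^2+g(p_{k+1})\Big)+\tfrac12\|p_N\|_{P^{-1}}^2 . \tag{9}$$
By (6), $\Phi$ has minimum $f_0(\nu)$, attained at $p_j^*=T_{0,j}(\nu)$. It is continuously differentiable but in general not convex. Write $\Gamma(\mathbf p)=\Phi(\mathbf p)-f_0(\nu)$ and $\ell=3\kappa^3$.

*Lemma 4:* For all sequences $\mathbf p,\mathbf v$ and all $j$,
$$\Phi(\mathbf p+\mathbf v)\le\Phi(\mathbf p)+\nabla\Phi(\mathbf p)^T\mathbf v+\tfrac12\ell|\mathbf v|^2, \tag{10}$$
$$|p_j-p_j^*|^2\le2\kappa^3\sigma^2N\,\Gamma(\mathbf p), \tag{11}$$
$$\Gamma(\mathbf p)\le\tfrac12\kappa N^2\Lambda^2|\nabla\Phi(\mathbf p)|^2 . \tag{12}$$

*Proof:* The quadratic terms of (9) have curvature at most $\kappa(1+\kappa)^2+\kappa$. The function $a$ has curvature at most $\|BR^{-1}B^T\|\le\kappa$, and $-h$ is concave. For $\kappa\ge2$ the total is at most $\ell$, which proves (10).

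Let $\Delta_k(p,p')$ be the expression in braces in (6) minus $f_k(p)$. The sum telescopes:
$$\Gamma(\mathbf p)=\sum_{k=0}^{N-1}\Delta_k(p_k,p_{k+1}).$$
Put $d_k=p_{k+1}-T_{k,k+1}(p_k)$. By Lemma 1(iv), $\Delta_k$ is a strongly convex function of $y=A^Tp'$, with modulus one in $\|\cdot\|_{Q^{-1}}$ and minimum zero. If $b_k$ denotes its gradient in $y$ at $(p_k,p_{k+1})$, then
$$\tfrac12\|A^Td_k\|_{Q^{-1}}^2\le\Delta_k\le\tfrac12\|b_k\|_Q^2,\qquad\|A^Td_k\|_{Q^{-1}}\le\|b_k\|_Q. \tag{13}$$
In particular $|d_k|^2\le2\kappa^3\Delta_k$. Moreover,
$$p_j-p_j^*=\sum_{k<j}\Big(T_{k+1,j}(p_{k+1})-T_{k+1,j}\big(T_{k,k+1}(p_k)\big)\Big),$$
so $|p_j-p_j^*|\le\sigma\sum_k|d_k|$. The Cauchy–Schwarz inequality gives (11).

For (12), note that $\nabla f_k(p)=Q^{-1}(p-A^TT_{k,k+1}(p))$. The gradients of $\Delta_k$ in its first and second arguments are thus $-Q^{-1}A^Td_k$ and $Ab_k$. Setting $d_N=b_N=0$, we obtain
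$$\nabla_{p_{k+1}}\Phi=Ab_k-Q^{-1}A^Td_{k+1}.$$
By (13),
$$\|b_k\|_Q\le\alpha\big(\|\nabla_{p_{k+1}}\Phi\|_Q+\|b_{k+1}\|_Q\big).$$
Iterating gives $\|b_k\|_Q\le\Lambda\sum_j\|\nabla_{p_j}\Phi\|_Q\le\Lambda\sqrt{\kappa N}\,|\nabla\Phi|$. Summing the upper bounds on $\Delta_k$ in (13) proves (12). □

### C. The solver

Given rational $\nu$ and $0<\varepsilon<1$, either of two procedures finds $\mathbf p$ with $\Gamma(\mathbf p)\le\varepsilon$. Both start from $\mathbf p=0$.

*Grid procedure:* Let $M=\lceil3n\kappa^3\sigma N\rceil$, and let $\eta$ be the least power of two with $\eta\ge\max\{1,|\nu|\}$. While $\ell nN\eta^2/8>\varepsilon$, replace $\mathbf p$ by a minimizer of $\Phi$ over the sets
$$p_j+\tfrac12\eta\,\{-M,\dots,M\}^n,\qquad j=1,\dots,N,$$
and then halve $\eta$. Each minimization is a shortest path problem with at most $N(2M+1)^{2n}$ arcs.

*Gradient procedure:* Let $\theta=1/(\ell\kappa N^2\Lambda^2)$. Repeatedly replace $\mathbf p$ by $\mathbf p-\nabla\Phi(\mathbf p)/\ell+\mathbf r$. Here $\mathbf r$ rounds the result to a fixed dyadic grid, fine enough that $\ell|\mathbf r|^2\le\theta\varepsilon$.

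*Lemma 5:* Let $K=\log(\kappa nN(2+|\nu|)/\varepsilon)$. The grid procedure reaches $\Gamma\le\varepsilon$ in $O(K)$ rounds, and the gradient procedure in $O(\kappa^4N^2\Lambda^2K)$ steps.

*Proof:* The zero sequence is an extremal, so $V_0(0)=0$ and $f_0\ge0$. Since $g(0)=0$, initially $\Gamma\le\kappa|\nu|^2/2$.

We claim that the grid procedure maintains $\Gamma(\mathbf p)\le\ell nN\eta^2/8$. This holds at the start. If it holds before a round, (11) gives
$$|p_j-p_j^*|\le\sqrt{3n}\,\kappa^3\sigma N\,\eta/2 .$$
The point of $p_j+\frac12\eta\mathbb Z^n$ nearest to $p_j^*$ is therefore a candidate. These nearest points form a sequence $\mathbf p^*+\mathbf v$ with $|\mathbf v|^2\le nN\eta^2/16$. As $\nabla\Phi(\mathbf p^*)=0$, (10) bounds its gap by $\ell nN(\eta/2)^2/8$. The shortest path does at least as well, which proves the claim.

For the gradient procedure, (10) and (12) show that one step takes $\Gamma$ to at most
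$$\Gamma-\frac{|\nabla\Phi|^2}{2\ell}+\frac{\ell}{2}|\mathbf r|^2\le(1-\theta)\Gamma+\frac{\theta\varepsilon}{2}.$$
After $i$ steps, $\Gamma\le e^{-\theta i}\kappa|\nu|^2/2+\varepsilon/2$. □

The remaining tasks are to find the initial costate and to pass from an approximation to the exact solution. We use three published results.

- A convex quadratic program with rational data can be solved exactly in polynomial time [21].
- Suppose a convex function on $\mathbb R^n$ can be evaluated at rational points to any requested accuracy, and has a minimizer in a given ball. Then a point within $\varepsilon$ of the minimum value can be found in oracle time polynomial in $n$, $\log(1/\varepsilon)$ and the encoding length of the ball [20, Theorem 4.3.13].
- A rational number with denominator at most $H$ can be recovered in polynomial time, by continued fractions, from an approximation with error less than $1/(2H^2)$ [20, Section 5.1].

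*Lemma 6:* There is a computable bound $H=2^{(NL)^{O(1)}}$ such that $\nabla V_0$ is $H$-Lipschitz and every entry of the optimal costate sequence from $x^p$ has denominator at most $H$.

*Proof:* For a fixed active set, $u_k$ and $w_k$ solve equality constrained quadratic programs. They are affine in $p_{k+1}$, with rational coefficients of length $L^{O(1)}$. Composing $N$ backward steps expresses every $x_k$ and $p_k$ as an affine function of $x_N$, with coefficients of length $(NL)^{O(1)}$.

For an attained active set, $\partial x_0/\partial x_N$ is nonsingular by Lemma 1(ii). Cramer's rule then bounds $\Pi_0=(\partial p_0/\partial x_N)(\partial x_0/\partial x_N)^{-1}$, and hence the Lipschitz constant.

Any extremal is a limit of regular extremals with a common active set, so it satisfies the affine formulas for that set. Solving $x_0=x^p$ for $x_N$ bounds the denominators. □

*Algorithm 1:* Choose a rational $\varepsilon=2^{-(NL)^{O(1)}}$ such that
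$$\kappa^{2N+1}\big(\sqrt{2H\varepsilon}+\sqrt{2\kappa^3N\varepsilon}\big)<\frac1{2H^2}. \tag{14}$$

(i) Find $\nu$ that minimizes $f_0(\nu)-\nu^Tx^p$ to within $\varepsilon$. Evaluate $f_0$, to the accuracy requested, by either procedure.

(ii) For this $\nu$, find $\mathbf p$ with $\Gamma(\mathbf p)\le\varepsilon$.

(iii) Replace each entry of $\nu$ and $\mathbf p$ by the nearest rational with denominator at most $H$.

(iv) Recover $x_k,u_k,w_k$ from (3). Return them if (1) holds and $x_0=x^p$.

*Theorem 7:* Let the data be rational, $A$ nonsingular and $Q,R,P\succ0$, and let Assumption 1 hold with margin $\delta$. For every rational $x^p$, Algorithm 1 returns the exact optimal state, input and disturbance sequences of (2). Its running time is at most
$$\delta^{-n}(\kappa N)^{O(n^2)}L^{O(1)}\qquad\text{with the grid procedure,} \tag{15}$$
$$\kappa^4\Lambda^2\,(NL)^{O(1)}\qquad\text{with the gradient procedure.} \tag{16}$$
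The implied constants are absolute. The same bounds can be achieved without knowing $\delta$ or $\Lambda$.

*Proof:* By Lemmas 1 and 6, the objective in step (i) is strongly convex with modulus $1/H$. Its minimizer $\nu^*=\nabla V_0(x^p)$ satisfies $|\nu^*|\le H|x^p|$. Step (i) therefore needs polynomially many evaluations, each to polynomially many bits, and gives $|\nu-\nu^*|\le\sqrt{2H\varepsilon}$.

By (7), $\sigma\le\kappa^{2N+1}$. Lemma 3 and (11) show that, after step (ii), each costate differs from $T_{0,j}(\nu^*)$ by at most the left side of (14). Step (iii) thus recovers the optimal costates exactly. The test in step (iv) succeeds, and Lemma 1(iii) gives optimality.

All numbers that arise have length $(NL)^{O(1)}$. The iterates lie on dyadic grids of that precision, and their magnitudes are bounded through (11). The values of $g$ and $\nabla g$ come from two convex quadratic programs. By Lemma 5, the total time is $(NL)^{O(1)}$ multiplied by $(2M+1)^{2n}$ or by $\kappa^4\Lambda^2$. Substituting the second bound of (7) into $M$ gives (15), and (16) is immediate.

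Both procedures remain valid if $\sigma$ or $\Lambda$ is replaced by an upper bound. If none is known, try $2,4,8,\dots$, and stop each run at the time allowed for that guess. Any sequence accepted in step (iv) is an extremal from $x^p$, and so is optimal. The first guess that is large enough succeeds, and the running times grow geometrically. □

### D. Computation

For a fixed plant and fixed weights, (15) is polynomial in $N$ and $L$ whenever $1/\delta$ is polynomially bounded in $N$. The plant may be unstable. The numbers of inputs, disturbances and constraints enter only through $L$, as do $\gamma$ and $x^p$. Neither linear independence of the active constraints nor strict complementarity is needed.

Bound (16) does not involve $\delta$. It is polynomial in $\kappa$, $N$, $L$ and hence in all dimensions if $A^TQA\succeq Q$. This covers banks of single integrators, lossless oscillators weighted by their energy, and antistable plants with a suitable Lyapunov weight. The same conclusion holds if $\alpha\le1+O(N^{-1}\log N)$. For fixed dimensions, a gradient step costs $O(N)$ arithmetic operations, like an iteration of [1].

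## IV. NUMERICAL EXAMPLE

This example, which can be checked by hand, shows that the margin can be independent of $N$ while the problem is not convex-concave. Take
$$A=B=D=Q=R=1,\quad P=2,\quad\gamma^2=10,\quad|u|\le1,\quad|w|\le0.15 .$$
The input saturates at $|p|=1$ and the disturbance at $|p|=1.5$.

By symmetry take $x_N\ge0$. The backward recursion is
$$x_k=x_{k+1}+\min\{p_{k+1},1\}-\min\{p_{k+1}/10,\,0.15\},\qquad p_k=p_{k+1}+x_k .$$
Both sequences are nondecreasing backward in time, and $p_{k+1}\ge1$ implies $p_k\ge1.85$. So if $w_k$ is unsaturated, no constraint is active at any later stage.

On those later stages, (4) with $\gamma^2$ replaced by $5$ reads $\Pi_j=1+(\Pi_{j+1}^{-1}+0.8)^{-1}$. This keeps $\Pi_j\le2<5$. Where the disturbance is saturated, (5) is void. Hence $\delta=\frac12$ is a margin for every $N$.

Three stronger properties all fail for long horizons.

- *Concavity on all active sets.* With inputs saturated and disturbances free, (4) gives approximately $2,\ 3.5,\ 6.38,\ 18.66$. Thus (5) fails on this active set for $N\ge4$, and the open loop cost is not concave in the disturbance sequence.
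- *Concavity of (2) on $\mathcal W$.* For large states both $u_k$ and $w_k$ saturate at every stage, so $\Pi_1=N+1$. This exceeds $\gamma^2$ for $N\ge10$.
- *Convexity of $\Phi$.* At a sequence with all $p_j\in(1,1.5)$, the curvature of $\Phi$ in the direction $(1,\dots,1)$ is $1.5-N/10$. This is negative for $N\ge16$.

## V. CONCLUSIONS

For rational data, nonsingular $A$ and positive definite weights, concavity on the attained active sets yields the worst-case bounds (15) and (16) for solving the closed loop min-max problem exactly. The control law computed is that of [1], so its closed loop properties are unchanged.

The bounds depend polynomially on $\kappa$, and (15) on $1/\delta$, rather than on their logarithms. The exponent in (15) grows with $n$, and no claim is made that the grid procedure is competitive in practice. The algorithm does not verify Assumption 1. Singular $A$, semidefinite $Q$ and state constraints are not covered. We also do not know whether, for fixed $n$ and general $A$, the dependence on the margin can be removed.
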